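# Calmness of the portfolio value-at-risk at almost every level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be a bounded random vector in $\mathbb R^n$, $n\ge2$. We ask whether, at almost every probability level, the value-at-risk is calm in the Kolmogorov distance for all portfolios $\langle x,\xi\rangle$ at once. This holds, uniformly over unit vectors $x$, if $\xi$ has a density in the Sobolev space $H^{(n-1)/2}$. The exponent is sharp. Below it, the guaranteed order of calmness drops from $1$ to $1/n$, an order which is valid without any density. For independent components, the sharp exponent for calmness at every portfolio is $(n-1)/(2n)$, imposed on the marginal densities. For $n\ge6$ and $0<\alpha<(3n-1)/\sqrt2-2n$, we construct a compactly supported $\mathcal C^\alpha$ density for which every level has a portfolio violating calmness. Applications concern linear chance constraints and the empirical value-at-risk.

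**Key words.** Calmness – value-at-risk – chance constraints – Morse–Sard theorem – Radon transform

## 1. Introduction

For a random variable $X$ with distribution function $F_X$ and a level $p\in(0,1)$, put
$$\operatorname{VaR}_p(X):=\inf\{t\mid F_X(t)\ge p\}.$$
Let $\Delta(X,Y):=\sup_t|F_X(t)-F_Y(t)|$ be the Kolmogorov distance. We call $\operatorname{VaR}_p$ *calm of order* $\theta>0$ at $X$ if there are $L,\varepsilon>0$ with
$$|\operatorname{VaR}_p(Y)-\operatorname{VaR}_p(X)|\le L\,\Delta(X,Y)^\theta\qquad\forall Y:\ \Delta(X,Y)<\varepsilon. \tag{1}$$
For $\theta=1$ we just say *calm*. Calmness is a matter of growth of $F_X$ at the quantile ([13]). Henrion and Outrata [7, Theorem 7] obtained it, from their criteria for constraint systems, under a mild condition on the density of $X$. Their Example 7 shows that the density may vanish on infinitely many intervals accumulating at the quantile.

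For a single $X$, calmness holds at almost every level, because the quantile function is monotone. In a constraint system, however, the random variable depends on a decision. The basic case is the loss $\langle x,\xi\rangle$ of a portfolio $x\in\mathbb R^n$. Each portfolio has its own null set of bad levels, and there are uncountably many portfolios. So one may ask whether
$$E(\xi):=\{p\in(0,1)\mid \operatorname{VaR}_p\text{ fails to be calm at }\langle x,\xi\rangle\text{ for some }x\in\mathbb R^n\}$$
is still a null set. If so, a randomly chosen level gives calmness at whatever portfolio is selected afterwards.

Stability results for chance constraints usually assume metric regularity at the given level ([8], [14]). In statistics, uniform growth of the distribution functions of all $\langle x,\xi\rangle$ plays the same role. It is Assumption 1 in [3], where the resulting rates are established for continuous densities that are positive on the whole space or on a bounded convex set. Generic regularity of constraints is known for sufficiently smooth data ([15]) and for semialgebraic data ([1]). In our situation, the direct route through Sard's theorem asks for a density of class $\mathcal C^{n-1}$.

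We determine the Sobolev smoothness which is really needed. For bounded $\xi$ and $n\ge2$, the results are the following.

1. If $\xi$ has a density in $H^{(n-1)/2}$, then $E(\xi)$ is null. At almost every level, the constants in (1) are uniform over the unit sphere (Theorem 1).
2. There is a density belonging to $H^s$ for all $s<(n-1)/2$ such that, at every level, some portfolio violates calmness of every order above $1/n$ (Theorem 2). The order $1/n$ holds at almost every level for any bounded $\xi$ (Proposition 1). Thus the guaranteed order jumps from $1/n$ to $1$ at the threshold.
3. If the components of $\xi$ are independent with densities in $H^{(n-1)/(2n)}$, then $E(\xi)$ is null. This exponent is sharp too (Theorems 3 and 4). Marginal densities of bounded variation therefore suffice in every dimension.
4. Without independence, no finite number of continuous derivatives suffices in every dimension. For $n\ge9k+6$ there is a $\mathcal C^k$ density with $E(\xi)=(0,1)$ (Theorem 5).

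The positive results combine two known tools: the $L^2$ smoothing of the Radon transform ([5], [12]) and the Morse–Sard theorem of Bourgain, Korobkov and Kristensen [2]. Their sharpness does not follow from the counterexamples to Sard's theorem ([6], [17]), since the function concerned must now be the half-space probability of a distribution. We do borrow from [6] the idea of filling an interval of critical values with a sum of Cantor sets.

Theorem 5 needs a different construction. It shifts thin pieces according to their slopes, as one does for Besicovitch sets ([9]). It is also related in spirit to the point–line configurations of [4] and [10], although no result from these papers is used.

Section 2 fixes the notation. The calmness criteria and counterexamples are proved in Section 3. In Section 4 we apply them to chance constraints and to sampling.

## 2. Notation

Throughout, $n\ge2$, $\mathbb S$ is the Euclidean unit sphere of $\mathbb R^n$, and $\|\xi\|\le R$ almost surely for some $R>0$. We put
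$$F(x,t):=\mathbb P(\langle x,\xi\rangle\le t),\quad V_p(x):=\operatorname{VaR}_p(\langle x,\xi\rangle),\quad \omega_p(x,\delta):=V_{p+\delta}(x)-V_{p-\delta}(x),$$
where $0<\delta<\min\{p,1-p\}$. The function $V_p$ is positively homogeneous, and
$$F(x',t+R\|x-x'\|)\ge F(x,t),\qquad |V_p(x)-V_p(x')|\le R\|x-x'\|. \tag{2}$$
We say that $\operatorname{VaR}_p$ is *uniformly calm* (of order $\theta$) if (1) holds for all $X=\langle x,\xi\rangle$, $x\in\mathbb S$, with the same $L$ and $\varepsilon$.

The space $H^s(\mathbb R^d)$ has the norm $(\int(1+\|\zeta\|^2)^s|\hat f(\zeta)|^2d\zeta)^{1/2}$. Multiplication by a smooth compactly supported function preserves it. The symbols $W^{k,q}$ and $\mathcal C^\alpha$ denote the usual Sobolev and Hölder spaces. The letters $c,C$ denote positive constants which may change from line to line.

In each dimension $d$, fix a smooth probability density $\varphi$ supported in the open unit ball. A *bump* of radius $r\le1$ and mass $m$ is a translate of $mr^{-d}\varphi(\cdot/r)$. If $f$ is a sum of at most $N$ bumps of radius $r$, with disjoint supports and masses at most $m$, then
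$$\|f\|_{H^s}\le C_s\,N^{1/2}\,m\,r^{-d/2-s}\qquad(s\ge0). \tag{3}$$
For integer $s$ this follows by differentiation, and for other $s$ by interpolation.

Points of $\mathbb R^n$ are written as $(w,v)\in\mathbb R^{n-1}\times\mathbb R$. To an affine function $A$ on $\mathbb R^{n-1}$ we associate
$$x:=(-\nabla A,1),\qquad t:=A(0). \tag{4}$$
Then $F(x,t+h)$ is the probability that $\xi$ lies on or below the graph of $A+h$.

Let $c_1,\dots,c_{n-1}$ be the standard basis of $\mathbb R^{n-1}$, and let $c_n:=0$. For $a=(a^1,\dots,a^n)$, we denote by $\ell_a$ the affine function with $\ell_a(c_i)=a^i$ for all $i$. Thus $\nabla\ell_a=(a^i-a^n)_{i<n}$.

## 3. Calmness at almost every level

### 3.1. Arbitrary distributions

We first replace perturbations of the distribution by perturbations of the level.

**Lemma 1.** *Let $p\in(0,1)$.*

*(a) $\operatorname{VaR}_p$ is calm of order $\theta$ at $\langle x,\xi\rangle$ if and only if $\omega_p(x,\delta)=O(\delta^\theta)$ as $\delta\downarrow0$. It is uniformly calm of order $\theta$ if and only if this estimate is uniform on $\mathbb S$.*

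*(b) Suppose that $F(x,t)=p$ and $F(x,t+h)\le p+\delta$, where $h>0$ and $0<2\delta<\min\{p,1-p\}$. Then $\omega_p(x,2\delta)\ge h$. In particular, calmness fails at $\langle x,\xi\rangle$ if $F(x,t)=p$ and $\partial_tF(x,t)=0$.*

*Proof.* Put $X=\langle x,\xi\rangle$. If $\Delta(X,Y)\le\delta$, then
$$V_{p-\delta}(x)\le\operatorname{VaR}_p(Y)\le V_{p+\delta}(x).$$
Both bounds are attained. With $B=R\|x\|$, take $F_Y=\max\{F_X-\delta,0\}$ on $(-\infty,B)$ and $F_Y=1$ elsewhere for the upper bound. For the lower one, take $F_Y=\min\{F_X+\delta,1\}$ on $[-B,\infty)$ and $F_Y=0$ elsewhere. So the largest possible deviation lies between $\omega_p(x,\delta)/2$ and $\omega_p(x,\delta)$, which proves (a).

In (b) one has $V_{p-2\delta}(x)\le t$ and $V_{p+2\delta}(x)\ge t+h$. If $\partial_tF(x,t)=0$, this can be used with $\delta=o(h)$. □

The following elementary bound serves as a point of comparison.

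**Proposition 1.** *For every bounded $\xi$ and almost every $p$, $\operatorname{VaR}_p$ is uniformly calm of order $1/n$.*

*Proof.* The function $p\mapsto\int_{\mathbb S}V_p(x)\,dx$ is nondecreasing. At each of its points of differentiability, $\int_{\mathbb S}\omega_p(x,\delta)\,dx=O(\delta)$.

Let $h\le2R$ be the maximum of $\omega_p(\cdot,\delta)$ on $\mathbb S$. By (2), this nonnegative function is at least $h/2$ on a cap of radius $h/(4R)$. Hence $h^n=O(\delta)$, and Lemma 1 applies. □

### 3.2. Densities in Sobolev spaces

Assume that $\xi$ has a density $f$. Then
$$\Phi(z,t):=F((z,1),t)\qquad(z\in\mathbb R^{n-1},\ t\in\mathbb R)$$
is continuous. For a multi-index $\beta$ with $n-1$ entries, put $f_\beta(w,v):=w^\beta f(w,v)$.

**Lemma 2.** *Let $U\subset\mathbb R^{n-1}$ be open and bounded, and let $\Gamma:=\{\tau(z,1)\mid\tau\in\mathbb R,\ z\in U\}$. If*
$$\int_\Gamma|\zeta_n|^{n-1}|\widehat{f_\beta}(\zeta)|^2\,d\zeta<\infty\qquad\forall\beta:\ |\beta|\le n, \tag{5}$$
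*then $\Phi\in W^{n,2}_{\rm loc}(U\times\mathbb R)$.*

*Proof.* Let $\mu_\beta(z)$ be the image of the signed measure $f_\beta(y)\,dy$ under $y\mapsto\langle(z,1),y\rangle$. Its Fourier transform is $\tau\mapsto\widehat{f_\beta}(\tau(z,1))$. We differentiate
$$\Phi(z,t)=\int \mathbf 1_{[0,\infty)}(t-\langle z,w\rangle-v)\,f(w,v)\,dw\,dv$$
in the sense of distributions. For $|\beta|+j=n$ this gives
$$\partial_z^\beta\partial_t^j\Phi=(-1)^{|\beta|}\,\partial_t^{n-1}\mu_\beta .$$
The substitution $\zeta=\tau(z,1)$ has Jacobian $|\tau|^{n-1}$, so
$$\int_U\int_{\mathbb R}|\tau|^{2n-2}\,|\widehat{f_\beta}(\tau(z,1))|^2\,d\tau\,dz=\int_\Gamma|\zeta_n|^{n-1}|\widehat{f_\beta}(\zeta)|^2\,d\zeta .$$
By Plancherel's theorem, all derivatives of $\Phi$ of order $n$ belong to $L^2(U\times\mathbb R)$. The derivatives of lower order are then locally square integrable ([11, §1.1.2]). □

We shall use the following result ([2, Corollary 5.2], together with the differentiability statement at the beginning of Section 4 there):

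> Let $u\in W^{n,1}(\mathbb R^n)$ be continuous, and let $\varepsilon>0$. There are an open set $O\subset\mathbb R$ of measure less than $\varepsilon$ and a function $G\in\mathcal C^1(\mathbb R^n)$ with the following property. At each point $a$ with $u(a)\notin O$, the function $u$ is Fréchet differentiable, $u(a)=G(a)$, and $\nabla u(a)=\nabla G(a)\ne0$.

**Lemma 3.** *Under the assumptions of Lemma 2, let $K\subset U$ be compact. Then, for almost every $p$,*
$$\sup_{z\in K}\omega_p((z,1),\delta)=O(\delta).$$

*Proof.* Choose $B>R\max_{z\in K}\|(z,1)\|$. After multiplication by a smooth cutoff equal to $1$ near $K\times[-B,B]$, the quoted result applies to $\Phi$. Fix $\varepsilon$ and the corresponding $O$ and $G$.

Let $p\in(0,1)\setminus O$ be a density point of $\mathbb R\setminus O$. Consider the compact set
$$Z:=\{(z,t)\in K\times[-B,B]\mid\Phi(z,t)=p\}.$$
On $Z$, the function $\Phi$ is differentiable with nonzero gradient, and (2) gives $\|\nabla_z\Phi\|\le R\,\partial_t\Phi$. Hence $\partial_tG=\partial_t\Phi>0$ on $Z$. It follows that $\partial_tG\ge c>0$ on a neighborhood of $Z$.

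Write $t_q(z):=V_q((z,1))$, so that $\Phi(z,t_q(z))=q$. The function $\Phi(z,\cdot)$ is nondecreasing and has a positive derivative wherever it equals $p$. So $t_p(z)$ is the only $t$ with $(z,t)\in Z$. By compactness and the continuity of $\Phi$, this implies that $t_q\to t_p$ uniformly on $K$ as $q\to p$.

For $q\notin O$ close to $p$, the mean value theorem now yields
$$|q-p|=|G(z,t_q(z))-G(z,t_p(z))|\ge c\,|t_q(z)-t_p(z)|\qquad\forall z\in K.$$
If $\delta$ is small, each of the intervals $[p-2\delta,p-\delta]$ and $[p+\delta,p+2\delta]$ contains such a $q$. By monotonicity, $\omega_p((z,1),\delta)\le4\delta/c$ on $K$.

The excluded levels have measure less than $\varepsilon$, and $\varepsilon$ was arbitrary. □

**Theorem 1.** *Let $\xi$ have a compactly supported density in $H^{(n-1)/2}(\mathbb R^n)$. Then $\operatorname{VaR}_p$ is uniformly calm for almost every $p\in(0,1)$.*

*Proof.* All $f_\beta$ belong to $H^{(n-1)/2}$, so (5) holds with $U=(-2,2)^{n-1}$. Lemma 3 gives $\omega_p(x,\delta)=O(\delta)$ uniformly on the face $x_n=1$ of the cube $[-1,1]^n$, for almost every $p$. The other faces are treated by permuting and reflecting coordinates. Homogeneity and Lemma 1 complete the proof. □

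The exponent cannot be lowered, even if one asks only for an order slightly better than that of Proposition 1.

**Theorem 2.** *There is a compactly supported probability density which belongs to $H^s(\mathbb R^n)$ for all $s<(n-1)/2$ and has the following property. For every $p\in(0,1)$ there is an $x$ such that $\operatorname{VaR}_p$ is not calm of any order $\theta>1/n$ at $\langle x,\xi\rangle$.*

*Proof.* Start from $[0,1]$. At step $k\ge1$, remove a central open gap of length $\gamma_k:=2^{-k}k^{-2}$ from each of the $2^{k-1}$ current intervals. This is possible because $\sum_k2^{k-1}\gamma_k<1$. Let $\mathcal K$ be the resulting Cantor set.

For each $i\in\{1,\dots,n\}$ and each gap of generation $k$, with midpoint $v_0$, place a bump at $(c_i,v_0)$ with
$$\text{radius }\ \frac{\gamma_k}{4(1+\sqrt n)}\qquad\text{and mass }\ \frac{2^n-2}{2^n-1}\,2^{i-1-nk}.$$
Let $f$ be the sum of these bumps. Summing a geometric series, one finds that the bumps over $c_i$ whose midpoints lie in a given interval of generation $k\ge0$ have total mass
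$$\frac{2^{i-1-nk}}{2^n-1}. \tag{6}$$
For $k=0$ this shows that $f$ is a probability density. By (3), the bumps of generation $k$ have joint $H^s$ norm at most $Ck^{n+2s}2^{k(s-(n-1)/2)}$. Hence $f\in H^s$ for $s<(n-1)/2$.

Let $a\in\mathcal K^n$. Then $\|\nabla\ell_a\|\le\sqrt n$. On a bump of generation $k$ centered at $(c_i,v_0)$, we therefore have
$$|v-\ell_a(w)-(v_0-a^i)|\le\gamma_k/4,\qquad |v_0-a^i|\ge\gamma_k/2. \tag{7}$$
So the bump lies below the graph of $\ell_a$ if $v_0<a^i$, and above it otherwise.

Put $e_{k,i}=1$ if $a^i$ belongs to the right-hand subinterval at step $k$, and $e_{k,i}=0$ otherwise. The left-hand subinterval and the gap together carry mass $2^{i-1-nk}$. With $(x,t)$ associated to $\ell_a$ by (4), this gives
$$F(x,t)=\sum_{k\ge1}\sum_{i=1}^ne_{k,i}\,2^{i-1-nk}.$$
This is an arbitrary binary expansion, so $a$ can be chosen with $F(x,t)=p$.

By (7), a bump meeting the slab $0\le v-\ell_a(w)\le\gamma_k/5$ has generation greater than $k$ and satisfies $|v_0-a^i|<\gamma_k$. Its midpoint thus lies in the same interval of generation $k$ as $a^i$. Summing (6) over $i$, we obtain
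$$F(x,t+\gamma_k/5)\le p+2^{-nk}\qquad\forall k. \tag{8}$$
By Lemma 1, $\omega_p(x,2^{1-nk})\ge2^{-k}/(5k^2)$ for large $k$. This excludes every order $\theta>1/n$. □

### 3.3. Independent components

Condition (5) involves only a cone of frequencies. Away from the coordinate hyperplanes, the smoothness exponents of independent components add up.

**Theorem 3.** *Let $\xi_1,\dots,\xi_n$ be independent, with compactly supported densities in $H^{(n-1)/(2n)}(\mathbb R)$. Then $E(\xi)$ has measure zero.*

*Proof.* For $x=0$ one has $\omega_p=0$. Portfolios with one nonzero entry contribute a null set of levels, by Lemma 1 and the almost everywhere differentiability of monotone functions.

Now fix a set of $m\ge2$ nonzero entries and their signs. After discarding the other components and reflecting, we may work in $\mathbb R^m$. The portfolios are then positive multiples of $(z,1)$ with $z\in(0,\infty)^{m-1}$.

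Take $U=(1/k,k)^{m-1}$ with $k\ge2$. On the corresponding cone, $|\zeta_m|\le k|\zeta_l|$ for all $l$. Let $\psi_l$ be the density of $\xi_l$, and put $\beta_m=0$. The integral in (5), with $m$ in place of $n$, is at most
$$C\prod_{l=1}^m\int_{\mathbb R}|\tau|^{(m-1)/m}\,\bigl|\widehat{y^{\beta_l}\psi_l}(\tau)\bigr|^2\,d\tau .$$
This is finite because $(m-1)/m\le(n-1)/n$. Lemma 3, applied to a countable exhaustion of $(0,\infty)^{m-1}$ by compact sets, shows that these portfolios also contribute a null set. □

**Corollary 1.** *If the components of $\xi$ are independent and have compactly supported densities of bounded variation, then $E(\xi)$ has measure zero.*

*Proof.* The Fourier transform of such a density is $O(1/|\tau|)$. So the density lies in $H^s$ for all $s<1/2$. □

*Example 1.* In the spirit of [7, Example 7], let the components be independent with density proportional to $y^4\max\{\sin y^{-2},0\}$ on $[-1,1]$ and zero elsewhere. This function is Lipschitz on $[-1,1]$, so Corollary 1 applies for every $n$. The joint density is discontinuous, and its support has infinitely many components.

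**Theorem 4.** *Let $0\le s<(n-1)/(2n)$ and $\theta>1/n$. There are independent $\xi_1,\dots,\xi_n$ with compactly supported densities in $H^s(\mathbb R)$, and a nonempty open interval of levels, with the following property. For each $p$ in the interval, $\operatorname{VaR}_p$ fails to be calm of order $\theta$ at some $\langle x,\xi\rangle$.*

*Proof.* Choose an integer $b\ge2$ so large that $B:=17b$ satisfies
$$b^{1/2-n}B^{n(1/2+s)}<1,\qquad b^{n\theta}>B. \tag{9}$$

*Step 1: auxiliary variables.* Fix $\nu\in\{1,\dots,n\}$. Let $e_1,e_2,\dots$ be independent digits in $\{0,\dots,2b-1\}$ with the following law. Each even digit has probability $b^{-n}$. Each odd digit except the last has probability $b^{\nu-1-n}-b^{-n}$. The last digit takes the remaining probability, which is positive.

For $l=1,\dots,n$, let $J_l$ be the first index $j\equiv l\pmod n$ with $e_j$ odd. It is almost surely finite. Put
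$$Z^\nu_l:=\sum_{j\equiv l,\ j\le J_l}e_jB^{-j}+B^{-J_l-1}U_l,$$
where the $U_l$ are further independent variables with density $\varphi$. The $Z_l^\nu$ are independent and bounded by $1$ in absolute value.

The event $J_l=l+(k-1)n$ contributes at most $b^k$ disjoint bumps to the density of $Z^\nu_l$. They have a common radius of at least $B^{-nk-1}$ and masses at most $b^{-n(k-1)}$. By (3) and (9), the density belongs to $H^s$.

For $x\in\mathbb R^n$, write $x_{(j)}:=x_l$ when $j\equiv l\pmod n$. For a sequence $d$ of digits in $\{0,\dots,b-1\}$, put
$$\Theta(x,d):=\sum_j2d_j\,x_{(j)}B^{-j}.$$
Suppose that $x\in[1/2,2]^n$, and let $j$ be the first index with $e_j\ne2d_j$. Then all $J_l\ge j$, and
$$\bigl|\langle x,Z^\nu\rangle-\Theta(x,d)-x_{(j)}(e_j-2d_j)B^{-j}\bigr|\le\frac{4b}{B-1}B^{-j}\le\frac14B^{-j}.$$
So $\langle x,Z^\nu\rangle-\Theta(x,d)$ has the sign of $e_j-2d_j$ and modulus at least $B^{-j}/4$. Consequently,
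$$\begin{aligned}\mathbb P\bigl(\langle x,Z^\nu\rangle\le\Theta(x,d)\bigr)&=\sum_jd_j\,b^{\nu-1-nj},\\ \mathbb P\bigl(|\langle x,Z^\nu\rangle-\Theta(x,d)|<B^{-k}/4\bigr)&\le b^{-nk}.\end{aligned} \tag{10}$$

*Step 2: the vector $\xi$.* Choose affinely independent points $y^1,\dots,y^n$ in the hyperplane $\sum_ly_l=0$ such that $\sum_ly_l^{\nu_l}\ne0$ unless $\nu_1=\dots=\nu_n$. A generic choice will do, since each excluded equation is a nontrivial linear condition on the points.

Let $\nu_1,\dots,\nu_n$ be uniform on $\{1,\dots,n\}$. Take them and $Z^1,\dots,Z^n$ mutually independent. For a small $\varepsilon>0$, put
$$\xi_l:=y_l^{\nu_l}+\varepsilon Z_l^{\nu_l}.$$
These variables are independent and have compactly supported densities in $H^s$.

Given digit sequences $d^1,\dots,d^n$, consider the linear system in $(x,t)$
$$x_n=1,\qquad t-\langle x,y^\nu\rangle=\varepsilon\,\Theta(x,d^\nu)\quad(\nu=1,\dots,n).$$
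For $\varepsilon=0$ it is nonsingular, with solution $x=(1,\dots,1)$, $t=0$. The coefficients of $\Theta(\cdot,d)$ are bounded uniformly in $d$. For small $\varepsilon$, the system therefore has a solution close to this one, uniformly in the digit sequences.

Fix $\varepsilon$ small enough. Then $x\in[1/2,2]^n$. Moreover, when the $\nu_l$ are not all equal, $\langle x,\xi\rangle-t$ is bounded away from zero and has the sign of $\sum_ly_l^{\nu_l}$. These cases contribute to $F(x,t)$ a number $p_0$ which does not depend on the digit sequences. By (10),
$$F(x,t)=p_0+n^{-n}\sum_{\nu=1}^n\sum_jd_j^\nu\,b^{\nu-1-nj}.$$
Every $p\in(p_0,p_0+n^{-n})$ is obtained in this way. For large $k$, (10) also gives
$$F(x,t+\varepsilon B^{-k}/5)\le p+b^{-nk}.$$
The assertion follows from Lemma 1 and the second inequality in (9). □

### 3.4. Differentiable densities

Theorem 1 applies to compactly supported $\mathcal C^\alpha$ densities with $\alpha>(n-1)/2$. The density in Theorem 2, however, is unbounded, and one might hope that a few continuous derivatives are enough in every dimension. We show that the required number grows linearly with $n$. Put
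$$\alpha_n:=\frac{3n-1}{\sqrt2}-2n\approx0.121\,n-0.707 .$$
Then $\alpha_n>k$ whenever $k\ge0$ and $n\ge9k+6$.

**Theorem 5.** *Let $n\ge6$ and $0<\alpha<\alpha_n$. There is a compactly supported probability density $f\in\mathcal C^\alpha(\mathbb R^n)$ such that, for every $p\in(0,1)$, $f$ vanishes identically on the boundary of some half-space of probability $p$. In particular, $E(\xi)=(0,1)$.*

The idea is to spread the bumps of Theorem 2 over wide, thin plates. A plate must not be cut by the hyperplanes with other slopes. For this reason, plates with different slopes are moved to different places. These places are the points where the hyperplanes touch suitable paraboloids.

*Proof.* Increasing $\alpha$ slightly, we may assume that it is not an integer.

*Step 1: scales.* Put $\sigma:=\sqrt2-1$, so that $\alpha_n=\sigma n-1-(n-1)(1-1/\sqrt2)$. Choose $\lambda\in(0,\sigma)$ close to $\sigma$. Then choose an integer $\Lambda\ge2$ so large that $\kappa:=2^{1/(2\Lambda)}$ satisfies
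$$\alpha<\frac{\lambda n}{\kappa}-1-(n-1)\Bigl(1-\frac1{\sqrt2}\Bigr),\qquad\lambda<\sigma\Bigl(1-\sqrt2\Bigl(1-\frac1\kappa\Bigr)\Bigr). \tag{11}$$
For a large parameter $T$, let $t_j:=T\kappa^j$ and $\tau_j:=t_j-t_{j-1}$. Note that $t_{j+\Lambda}=\sqrt2\,t_j$ and $\tau_{j+\Lambda}=\sqrt2\,\tau_j$. For $j\ge1$ define
$$r_j:=e^{-t_j},\qquad u_j:=\frac{r_{j+\Lambda}}{r_j}\,e^{\sigma\tau_{j+\Lambda}},\qquad b_j:=\begin{cases}1&j\le\Lambda,\\ \lceil e^{\lambda\tau_j}\rceil&j>\Lambda.\end{cases}$$

In Steps 1–3, $X\ll Y$ means that $X/Y\to0$ as $T\to\infty$, uniformly in all indices and digits. The symbol $o(1)$ is understood in the same way. We have
$$r_{j+1}b_{j+1}b_j\ll r_j,\qquad u_{j+1}b_{j+1}\ll u_j, \tag{12}$$
$$r_{j+\Lambda}b_{j+\Lambda}\ll r_ju_j,\qquad r_ju_jb_j^2\ll r_{j+\Lambda-1}. \tag{13}$$
To check these, use $b_j\le2e^{\lambda\tau_j}$. The first relation follows from $2\lambda<1$. The second follows from (11) and
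$$\log(u_j/u_{j+1})=\sigma\tau_{j+1}\bigl(1-\sqrt2(1-1/\kappa)\bigr).$$
The two ratios in (13) are at most $2e^{(\lambda-\sigma)\tau_{j+\Lambda}}$ and $4e^{2(\lambda-\sigma)\tau_j}$, because $\sqrt2(1-\sigma)=2\sigma$.

By (12), for large $T$ each tail of $\sum r_jb_j$ or $\sum u_jb_j$ is at most twice its first term.

*Step 2: hyperplanes and plates.* Let $\mathcal D$ be the set of sequences $d=(d_j)_{j\ge1}$ with
$$d_j=(d_j^1,\dots,d_j^n)\in\{0,\dots,b_j-1\}^n .$$
For $d\in\mathcal D$, put $g_j:=\nabla\ell_{d_j}$. This is an integer vector of norm at most $\sqrt n\,b_j$. Define $W_k:=\sum_{j\le k}u_jg_j$, with $W_0=0$, and the affine function
$$A_d(w):=\sum_{j\ge1}r_j\Bigl(\ell_{d_j}(w-W_{j-1})-\tfrac12u_j\|g_j\|^2\Bigr).$$

For $J>\Lambda$, write $K:=J-\Lambda$ and $\rho_J:=r_J/r_K=r_J^{1-1/\sqrt2}$. Let $\mathcal D_J$ consist of those $d$ for which $g_j=0$ if $j>K$, and $d_j=0$ if $j>J$. For $d\in\mathcal D_J$ and $i\in\{1,\dots,n\}$, define the plate
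$$\Pi(J,i,d):=\Bigl\{(w,v)\Bigm|\|w-c_i-W_K\|\le\rho_J,\ \ \tfrac13r_J\le v-A_d(w)\le\tfrac23r_J\Bigr\}.$$

*Step 3: no hyperplane meets a plate.* Fix such a plate and an arbitrary $\tilde d\in\mathcal D$. Quantities belonging to $\tilde d$ carry a tilde. Let $k$ be the first index with $\tilde g_k\ne g_k$, and let $h$ be the first index with $\tilde d_h^i\ne d_h^i$. Either may be infinite.

For $w=c_i+W_K+z$ with $\|z\|\le\rho_J$, write
$$A_{\tilde d}(w)-A_d(w)=S+Q,\qquad S:=\sum_jr_j(\tilde d_j^i-d_j^i).$$
Then $Q=\sum_{j\ge k}Q_j$, where
$$Q_j=r_j\Bigl(\langle\tilde g_j,W_K+z-\tilde W_{j-1}\rangle-\langle g_j,W_K+z-W_{j-1}\rangle-\tfrac12u_j\bigl(\|\tilde g_j\|^2-\|g_j\|^2\bigr)\Bigr).$$
By (12), $S=(1+o(1))\,r_h(\tilde d_h^i-d_h^i)$ if $h<\infty$. Otherwise $S=0$.

Suppose first that $k\le K$. Since $\tilde W_{k-1}=W_{k-1}$, completing the square gives
$$Q_k=-\tfrac12r_ku_k\|\tilde g_k-g_k\|^2+r_k\langle\tilde g_k-g_k,\,W_K-W_k+z\rangle .$$
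Here $\|W_K-W_k\|\ll u_k$ by (12), and $\|z\|\ll u_K\le u_k$ by (13). For $j>k$ we have $|Q_j|\le Cr_jb_ju_kb_k$, so $\sum_{j>k}|Q_j|\ll r_ku_k$ by (12). As $\|\tilde g_k-g_k\|\ge1$, it follows that
$$Q=-\bigl(\tfrac12+o(1)\bigr)r_ku_k\|\tilde g_k-g_k\|^2.$$
Together with (13), this shows that $Q<0$ and
$$r_{k+\Lambda}b_{k+\Lambda}\ll|Q|\ll r_{k+\Lambda-1}\qquad\text{if }k\le K. \tag{14}$$

Suppose next that $k>K$. Then $\tilde W_K=W_K$, and $g_j=0$ for $j>K$. By (12) and (13),
$$|Q|\le Cr_{K+1}b_{K+1}\bigl(\rho_J+u_{K+1}b_{K+1}\bigr)\ll r_J\qquad\text{if }k>K. \tag{15}$$

Combining (14) and (15) with the formula for $S$, we obtain three cases which cover all possibilities:

- (I) If $h\le\min\{J,k+\Lambda-1\}$, then $S+Q=(1+o(1))\,r_h(\tilde d_h^i-d_h^i)$.
- (II) If $k\le K$ and $h\ge k+\Lambda$, then $S+Q\le-r_J$ for large $T$.
- (III) If $k>K$ and $h>J$, then $|S+Q|\ll r_J$.

For large $T$, the plate therefore lies strictly below the graph of $A_{\tilde d}$ if (I) holds and $d_h^i<\tilde d_h^i$. In all other cases it lies strictly above that graph.

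If $d$ and $\tilde d$ are distinct members of $\mathcal D_J$, then (III) is impossible. Hence $|S+Q|>r_J/2$. It follows that the plates with the same $J$ and $i$ are pairwise disjoint.

*Step 4: masses.* Fix $\tilde d$, $i$ and $\Lambda<h\le J$. We count the $d\in\mathcal D_J$ which satisfy (I) with this $h$ and have $d_h^i<\tilde d_h^i$.

An element of $\mathcal D_J$ is specified by its $i$-th coordinates for $j\le J$ and its other coordinates for $j\le K$. Our conditions prescribe the $i$-th coordinates for $j<h$ and the other coordinates for $j\le h-\Lambda$. They leave $\tilde d_h^i$ choices for $d_h^i$, and the remaining coordinates are free. The number is thus
$$\tilde d_h^i\,q_{h+1}\cdots q_J,\qquad\text{where }q_j:=b_j\,b_{j-\Lambda}^{\,n-1}. \tag{16}$$
In the same way, $\mathcal D_J$ has $b_{\Lambda+1}q_{\Lambda+2}\cdots q_J$ elements.

For $J>\Lambda$, put
$$a_{J,i}:=\frac{b_J^{\,i-1}}{(b_1\cdots b_J)^n},\qquad m_{J,i}:=a_{J,i}-q_{J+1}a_{J+1,i}.$$
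Since $b_{J+1}\ge b_J$ and $\Lambda\ge2$, we have for large $T$
$$\frac{q_{J+1}a_{J+1,i}}{a_{J,i}}\le\Bigl(\frac{b_{J+1-\Lambda}}{b_J}\Bigr)^{n-1}\le\frac12 .$$
From now on $T$ is fixed. The numbers $m_{J,i}$ are positive, and by telescoping
$$\sum_{J\ge h}q_{h+1}\cdots q_J\,m_{J,i}=a_{h,i}. \tag{17}$$

Assign the mass $m_{J,i}$ to each plate $\Pi(J,i,d)$. By (17), the total mass is
$$\mu:=\sum_{i=1}^nb_{\Lambda+1}^{\,i-n}\in(1,2).$$
By Step 3, (16) and (17), the mass below the graph of $A_{\tilde d}$ equals
$$\sum_{h>\Lambda}\ \frac{\sum_i\tilde d_h^i\,b_h^{\,i-1}}{(b_1\cdots b_h)^n}. \tag{18}$$
The numerators range independently over $\{0,\dots,b_h^n-1\}$. Hence (18) takes every value in $[0,1]$.

*Step 5: smoothness.* Distribute the mass of $\Pi(J,i,d)$ with the density
$$\frac{6\,m_{J,i}}{\rho_J^{\,n-1}r_J}\ \varphi\Bigl(\frac{w-c_i-W_K}{\rho_J},\ \frac{6(v-A_d(w))}{r_J}-3\Bigr).$$
Let $f_{J,i}$ be the sum of these functions over $d\in\mathcal D_J$. Their supports are disjoint, the gradients of the $A_d$ are uniformly bounded, and $\rho_J\ge r_J$. Differentiation, followed by interpolation between the neighboring integer orders, gives
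$$\|f_{J,i}\|_{\mathcal C^\alpha}\le C\,m_{J,i}\,\rho_J^{\,1-n}\,r_J^{-1-\alpha}.$$
Moreover,
$$m_{J,i}\le(b_1\cdots b_{J-1})^{-n}\le e^{-\lambda n(t_{J-1}-t_\Lambda)}=C\,r_J^{\lambda n/\kappa}.$$
By (11), the norm of $f_{J,i}$ is at most a constant times a fixed positive power of $r_J$. So the series $f:=\mu^{-1}\sum_{J,i}f_{J,i}$ converges in $\mathcal C^\alpha$.

All plates lie in a bounded set, so $f$ is a compactly supported probability density. It vanishes on the graph of every $A_d$, $d\in\mathcal D$. By (18) and $\mu<2$, the half-spaces below these graphs realize every probability in $(0,1/2]$. The half-spaces above them realize every probability in $[1/2,1)$.

Finally, $f$ is uniformly continuous with compact support. Hence $\partial_tF(x,t)=0$ whenever $f$ vanishes on the hyperplane $\langle x,\cdot\rangle=t$. Lemma 1 gives $E(\xi)=(0,1)$. □

*Remark 1.* For $n\ge6$, the critical exponent in the scale $\mathcal C^\alpha$ lies between $\alpha_n$ and $(n-1)/2$. We have not determined its exact value, and Theorem 5 gives no lower bound for $n\le5$.

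## 4. Applications

For an arbitrary random vector $\eta$ in $\mathbb R^n$, let
$$\Delta_n(\xi,\eta):=\sup_{x\in\mathbb S}\Delta(\langle x,\xi\rangle,\langle x,\eta\rangle)$$
be the half-space discrepancy.

### 4.1. Linear chance constraints

Consider the feasible set
$$M_p(\eta):=\{x\mid\mathbb P(\langle x,\eta\rangle\le1)\ge p\}=\{x\mid\operatorname{VaR}_p(\langle x,\eta\rangle)\le1\}.$$
At almost every level, its stability needs no constraint qualification as a hypothesis.

**Corollary 2.** *Let $\xi$ be bounded. Put $\theta=1$ if $\xi$ has a density in $H^{(n-1)/2}$, and $\theta=1/n$ otherwise. For almost every $p$ there are $L,\varepsilon>0$ such that*
$$\operatorname{dist}(x,M_p(\xi))\le L\|x\|^2\Delta_n(\xi,\eta)^\theta\qquad\forall x\in M_p(\eta)\quad\forall\eta:\ \Delta_n(\xi,\eta)<\varepsilon .$$

*Proof.* Take $p$, $L$ and $\varepsilon$ from Theorem 1 or Proposition 1. For $x\in M_p(\eta)$, put $e:=L\|x\|\Delta_n(\xi,\eta)^\theta$. Then $V_p(x)\le1+e$. So $x/(1+e)$ belongs to $M_p(\xi)$, and its distance from $x$ is at most $e\|x\|$. □

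Suppose that $\xi$ has a continuous compactly supported density. Integrating first along a coordinate with $x_i\ne0$, one sees that $F$ is continuously differentiable for $x\neq0$. For $x$ near zero, $F(x,1)=1$. Thus $M_p(\xi)$ is described by the single $\mathcal C^1$ inequality
$$g_p(x):=p-F(x,1)\le0.$$
By [7, Proposition 3], the mapping $y\mapsto\{x\mid g_p(x)+y\le0\}$ is calm at $(0,\bar x)$, where $g_p(\bar x)=0$, if and only if $\nabla g_p(\bar x)\ne0$ or $\bar x$ is a local maximizer of $g_p$.

**Corollary 3.** *(a) Let $\xi$ have a continuous compactly supported density in $H^{(n-1)/2}$. Then, for almost every $p$, the Mangasarian–Fromovitz condition $\nabla g_p(x)\ne0$ holds at all zeros of $g_p$.*

*(b) Let $n\ge6$ and $0<\alpha<\alpha_n$. There is a compactly supported $\mathcal C^\alpha$ density such that, for every $p\in[1/2,1)$, the above mapping fails to be calm at $(0,\bar x)$ for some $\bar x\in M_p(\xi)$.*

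*Proof.* (a) Take $p$ as in Theorem 1, and let $g_p(x)=0$. Lemma 1 gives $\partial_tF(x,1)>0$. Since $F(sx,1)=F(x,1/s)$ for $s>0$, we obtain $\langle\nabla g_p(x),x\rangle=\partial_tF(x,1)>0$.

(b) In Theorem 5, the levels $p\ge1/2$ are realized by portfolios $x=(\nabla A_d,-1)$, which form a bounded set. Translate $\xi$ downwards until $\langle x,\xi\rangle\ge1$ almost surely for all these portfolios.

Given $p$, choose such an $x$ and a $t$ with $F(x,t)=p$ and $\partial_tF(x,t)=0$. The function $F(x,\cdot)$ is constant on $[V_p(x),t]$, so its derivative also vanishes at $V_p(x)$. Put $\bar x:=x/V_p(x)$. Then $g_p(\bar x)=0$ and $\partial_tF(\bar x,1)=0$, and (2) implies $\nabla g_p(\bar x)=0$. On the other hand, $g_p(s\bar x)>0$ for all $s>1$. So $\bar x$ is not a local maximizer, and calmness fails. □

### 4.2. The empirical value-at-risk

Let $V_p^N(x)$ be the value-at-risk of $x$ under the empirical distribution of $N$ independent copies of $\xi$.

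**Corollary 4.** *Let $\xi$ and $\theta$ be as in Corollary 2. For almost every $p$,*
$$\sup_{x\in\mathbb S}|V_p^N(x)-V_p(x)|=O_{\mathbb P}(N^{-\theta/2}).$$
*For the density of Theorem 2 and every $p\in(0,1)$, there are $x\in\mathbb S$ and $c>0$ with*
$$\liminf_{N\to\infty}\mathbb P\Bigl(V_p^N(x)-V_p(x)\ge c\,N^{-1/(2n)}(\log N)^{-2}\Bigr)>0 .$$

*Proof.* Half-spaces form a Vapnik–Chervonenkis class. So the half-space discrepancy of the empirical distribution is $O_{\mathbb P}(N^{-1/2})$ ([16, Sections 2.5 and 2.6]). The first assertion then follows from Theorem 1 or Proposition 1.

For the second, take $(x,t)$ from (8). Let $k\ge1$ be the least integer with $2^{-nk}\le N^{-1/2}$. Then
$$p\le F(x,t+\gamma_k/5)\le p+N^{-1/2}.$$
By the central limit theorem for binomial variables, the empirical frequency of this half-space is less than $p$ with probability bounded away from zero for large $N$. On that event,
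$$V_p^N(x)\ge t+\gamma_k/5\ge V_p(x)+\gamma_k/5.$$
Since $\gamma_k=2^{-k}k^{-2}$, it remains to normalize $x$. □

## References

1. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
2. Bourgain, J., Korobkov, M.V., Kristensen, J.: On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$. J. Reine Angew. Math. **700**, 93–112 (2015). Numbering as in arXiv:1201.1416
3. Brunel, V.-E.: Concentration of the empirical level sets of Tukey's halfspace depth. Probab. Theory Relat. Fields **173**, 1165–1196 (2019)
4. Cohen, A., Pohoata, C., Zakharov, D.: Lower bounds for incidences. Invent. Math. **240** (2025)
5. Falconer, K.J.: Continuity properties of $k$-plane integrals and Besicovitch sets. Math. Proc. Cambridge Philos. Soc. **87**, 221–226 (1980)
6. Grinberg, E.L.: On the smoothness hypothesis in Sard's theorem. Amer. Math. Monthly **92**, 733–734 (1985)
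7. Henrion, R., Outrata, J.V.: Calmness of constraint systems with applications. Math. Program. **104**, 437–464 (2005)
8. Henrion, R., Römisch, W.: Metric regularity and quantitative stability in stochastic programs with probabilistic constraints. Math. Program. **84**, 55–88 (1999)
9. Keich, U.: On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. Bull. London Math. Soc. **31**, 213–221 (1999)
10. Logunov, A., Zakharov, D.: A fractal-like configuration of point-line pairs for the minimal distance problem. Preprint (2025)
11. Maz'ya, V.G.: Sobolev Spaces. Springer, Berlin, 1985
12. Natterer, F.: The Mathematics of Computerized Tomography. Teubner, Stuttgart, 1986
13. Pflug, G.Ch.: Stochastic optimization and statistical inference. In: Ruszczyński, A., Shapiro, A. (eds.), Stochastic Programming. Elsevier, Amsterdam, 2003, chapter 7
14. Rachev, S.T., Römisch, W.: Quantitative stability in stochastic programming: the method of probability metrics. Math. Oper. Res. **27**, 792–818 (2002)
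15. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
16. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York, 1996
17. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
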